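# HOW MANY AMPLITUDE LEVELS DOES NONLINEAR SYSTEM IDENTIFICATION IN A FOCK SPACE REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonlinear system, lying in a ball of the Fock space operator class of Zyla and de Figueiredo, is to be identified from its noiseless responses to $m$ probing inputs on $[0,1]$. The probing inputs may switch arbitrarily fast, but must take their values in a fixed set of $q\ge2$ amplitudes. We study the least worst-case error with which a deterministic method can predict the responses to all inputs in a Hölder–Zygmund ball of order $r>1/2$. This error is shown to be

$$m^{-\min\{r,\,(q-1)/2\}+o(1)}.$$

Thus $q$ levels achieve the same exponent as a continuum of levels if and only if $q\ge 2r+1$.

For $q=2$ the exact order is $m^{-1/2}$, which gives a sharp quantitative form of the Parthasarathy–Sunder totality theorem. For $q\ge2r+1$ the error is $m^{-r}\exp(\Theta(\sqrt{\log m}))$. In the remaining cases our bounds differ by a factor $\exp(O(\sqrt{\log m}))$. The results also hold for causal systems with outputs in $L^2$.

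## 1. Introduction

Let a system be described by an operator $V:E\to Y$, where $E=L^2(I)$ is complex, $I=[0,1]$, and $Y$ is the Sobolev space $H_n^2(I)$, $n\ge0$. Following Zyla and de Figueiredo [1], we assume that $V$ lies in the ball $\mathcal C$ of radius $\gamma$ in the space $B_n^2(I,F_\rho(E))$, recalled in Section 2. For $n=0$ we also allow $\mathcal C$ to be the causal part of this ball.

In [1] the probing inputs are given, and the best estimate of $V$ is found. Here we choose the probing inputs, using a signal generator that can produce only the amplitudes in a set $S\subset\mathbb C$ of $q$ elements. An $S$-valued member of $E$ will be called a *probe*.

The inputs whose responses are to be predicted are not quantized. Fix $r>1/2$ and $M>0$, and put $d=\lfloor r\rfloor$. Let $U$ consist of the continuous $u:I\to\mathbb C$ with $|u|\le M$ such that, for every interval $J\subset I$, some polynomial $\pi$ of degree at most $d$ satisfies

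$$\sup_J|u-\pi|\le M|J|^r. \tag{1.1}$$

This is a ball of the Hölder–Zygmund space of order $r$, which is the usual Hölder space when $r$ is not an integer.

**Problem 1.** Choose probes $u_1,\dots,u_m$, and a deterministic rule producing an estimate $\hat V$ from the outputs $y_i=V(u_i)$, so as to minimize

$$\gamma^{-1}\sup_{V\in\mathcal C}\ \sup_{u\in U}\ \|V(u)-\hat V(u)\|_Y. \tag{1.2}$$

Determine the infimum $\xi_m$ of (1.2). ∥

(The sign ∥ closes a statement or a proof.) We shall prove that, for $m\ge2$,

$$c\,m^{-1/2}\le\xi_m\le C\,m^{-1/2}\qquad\text{if } q=2, \tag{1.3}$$

$$c\,m^{-(q-1)/2}\le\xi_m\le C\,m^{-(q-1)/2}e^{C\sqrt{\log m}}\qquad\text{if } 3\le q<2r+1, \tag{1.4}$$

$$c\,m^{-r}e^{c\sqrt{\log m}}\le\xi_m\le C\,m^{-r}e^{C\sqrt{\log m}}\qquad\text{if } 2r+1\le q\le\infty. \tag{1.5}$$

The last case includes $S=\mathbb C$. Throughout, $c$ and $C$ denote positive constants that depend only on $S,r,M,\rho$ and may change from line to line.

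Section 2 reduces Problem 1 to the approximation of exponential vectors. Section 3 proves the lower bounds. Section 4 develops a calculus for the number of probes needed to approximate a set, and Section 5 applies it to obtain the upper bounds. An example is worked out in Section 6.

Two earlier results frame the problem. In discrete time, Nowak and Van Veen [2] showed that a Volterra filter of order $k$ needs $k+1$ input levels for persistent excitation; see also [3]. No finite alphabet can then identify series of all orders. In continuous time, Parthasarathy and Sunder [4] proved that the exponential vectors of indicator functions are total in the Fock space; see also Skeide [5]. In our language, infinitely many binary probes determine every system in $\mathcal C$. We know of no earlier rate for this theorem. Estimates (1.3)–(1.5) show that the discrete-time obstruction survives as a limit on the speed of convergence.

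When the sample points are unrestricted, algebraic rates for analytic functions of infinitely many variables are familiar [6], [7]. From that literature we borrow $p$-summable expansions and the sparse tensor products that go back to Smolyak [8]. Lemma 4.2 is a one-sided relative of the sampling theorem of Dolbeault, Krieg and Ullrich [9], and its proof uses the barrier method of Batson, Spielman and Srivastava [10]. The rapid switching in Section 5.2 is the classical chattering device of control theory.

## 2. Fock Spaces and the Prediction Error

Replacing $u$ by $u/\sqrt\rho$ changes only $S$ and $M$, so we take $\rho=1$. Inner products are linear in the second argument.

For measurable $J\subset I$, let $\Gamma(J)$ be the direct sum of the symmetric tensor powers of $L^2(J)$, and put

$$\mathbf e_J(u)=\bigoplus_{k\ge0}\frac{(u|_J)^{\otimes k}}{\sqrt{k!}}.$$

We omit $J$ when $J=I$. These *exponential vectors* are total and satisfy $(\mathbf e(u),\mathbf e(v))=e^{(u,v)}$. The map $\mathbf e$ is Lipschitz on bounded sets and preserves weak convergence of sequences. For disjoint $J_1,J_2$ we have the usual identifications

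$$\Gamma(J_1\cup J_2)=\Gamma(J_1)\otimes\Gamma(J_2),\qquad \mathbf e_{J_1\cup J_2}(u)=\mathbf e_{J_1}(u)\otimes\mathbf e_{J_2}(u).$$

The Fock space $F_1(E)$ consists of the Volterra functionals $f(u)=(\phi,\mathbf e(u))$, $\phi\in\Gamma$, with $\|f\|=\|\phi\|$. A member of $B_n^2$ has the form

$$V(u)(t)=(\phi(t),\mathbf e(u)),\qquad \|V\|^2=\sum_{i=0}^n a_i\int_I\|\phi^{(i)}(t)\|^2\,dt .$$

The $a_i$ are positive constants, which we also use to norm $Y$. The operator is causal when $\phi(t)$ lies in the subspace $\Gamma([0,t])$ of $\Gamma$ for almost every $t$.

Given probes $u_1,\dots,u_m$, define

$$\xi(u)=\operatorname{dist}\big(\mathbf e(u),\ \operatorname{span}\{\mathbf e(u_1),\dots,\mathbf e(u_m)\}\big).$$

The following is the standard optimal recovery argument, as in [1].

**Lemma 2.1.** In both the noncausal and the causal case,

$$\xi_m=\inf_{u_1,\dots,u_m}\ \sup_{u\in U}\xi(u).$$

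Choosing the probes adaptively does not reduce this value. ∥

*Proof.* Let $\sum c_i\mathbf e(u_i)$ be the projection of $\mathbf e(u)$ on the span, and let $x$ be the residual. The minimum norm interpolant of [1] predicts $\sum c_iy_i$. Its error is $t\mapsto(\phi(t),x)$, which has norm at most $\gamma\xi(u)$.

Conversely, if $x\ne0$, take $\phi(t)=\pm g(t)x/\|x\|$ with $\|g\|_Y=\gamma$. Both systems give zero data, and their responses to $u$ are $2\gamma\xi(u)$ apart. For an adaptive method, apply this to the probes it selects when all outputs vanish.

In the causal case, let $\xi^t(u)$ be the corresponding distance in $\Gamma([0,t])$. The orthogonal projection on this subspace sends $\mathbf e(u)$ to $\mathbf e_{[0,t]}(u)$, so $\xi^t(u)\le\xi(u)$. Hence causal interpolation also has error at most $\gamma\xi(u)$.

Taking $x$ to be the residual at time $t_0<1$, and $g$ supported in $[t_0,1]$, gives the lower bound $\gamma\xi^{t_0}(u)$. After repeated probes are deleted, the Gram matrix is continuous in $t_0$ and invertible at $t_0=1$ [1, Lemma 4.6]. Thus $\xi^{t_0}(u)\to\xi(u)$ as $t_0\to1$. ∥

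## 3. Lower Bounds

### 3.1. The Limit Imposed by the Alphabet

Let $q$ be finite, and write

$$\omega(z)=\prod_{s\in S}(z-s)=\sum_{k=0}^q\omega_kz^k,\qquad C_S=\sum_{k=0}^q k!\,|\omega_k|^2 .$$

The functional $v\mapsto\int\omega(v(t))\,dt$ vanishes on all probes. It is not in the Fock space, because its kernels are concentrated on diagonals. We smooth it by projecting on the span of the inputs involved.

**Theorem 3.1.** Let $u\in E$, and suppose $|\omega(u(t))|\ge a>0$ on a set of measure $b>0$. For any probes $u_1,\dots,u_m$,

$$\xi(u)^2\ge \frac{a^2(b/2)^q}{C_S}\,N^{1-q},\qquad N=\dim\operatorname{span}\{u,u_1,\dots,u_m\}\le m+1. \tag{3.1}$$ ∥

*Proof.* Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of the span, and let $\Pi$ be the projection on it. Put

$$K_t=\sum_j\overline{\varphi_j(t)}\,\varphi_j,\qquad K(t,s)=(K_t,K_s).$$

Then

$$(K_t,v)=(\Pi v)(t),\qquad \int K(t,t)\,dt=N,\qquad \int|K(t,s)|^2ds=K(t,t).$$

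Let $L=2N/b\ge1$ and $\Lambda=\{t:\ |\omega(u(t))|\ge a,\ K(t,t)\le L\}$. Markov's inequality gives $|\Lambda|\ge b/2$. Let $w=\overline{\omega(u)}/|\omega(u)|$ on $\Lambda$ and $w=0$ elsewhere. Define

$$f(v)=\int w(t)\,\omega\big((K_t,v)\big)\,dt .$$

Since $\Pi$ fixes $u$ and every $u_i$, we have $f(u_i)=0$ and $f(u)\ge a|\Lambda|$.

The vector representing $f$ has components $\sqrt{k!}\,\bar\omega_k\int\overline{w(t)}K_t^{\otimes k}dt$. Therefore

$$\|f\|^2=\sum_{k=0}^q k!\,|\omega_k|^2\iint w(t)\overline{w(s)}\,K(t,s)^k\,ds\,dt .$$

For $k=0$ the double integral is at most $|\Lambda|^2\le|\Lambda|$. For $k=1$ it equals $\|\Pi\bar w\|^2\le|\Lambda|$. For $k\ge2$, the bound $|K|\le L$ on $\Lambda\times\Lambda$ shows that it is at most

$$L^{k-2}\int_\Lambda K(t,t)\,dt\le L^{k-1}|\Lambda| .$$

Thus $\|f\|^2\le C_SL^{q-1}|\Lambda|$. Now (3.1) follows from $\xi(u)\ge|f(u)|/\|f\|$. ∥

**Remark.** The theorem applies to every input that is not almost everywhere $S$-valued, even if the probes are designed for that input alone. The functional $f$ is a Volterra polynomial of degree at most $q$. Since only $N$ enters, any number of probes that switch on a common clock with $N_0$ ticks leaves an error of order at least $N_0^{-(q-1)/2}$. ∥

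### 3.2. The Limit Imposed by the Smoothness

**Theorem 3.2.** For every $S$, including $S=\mathbb C$, we have $\xi_m\ge c\,m^{-r}e^{c\sqrt{\log m}}$. ∥

*Proof.* Since $\xi_m$ is nonincreasing, we may assume that $m$ is large. By [11] there is a real, compactly supported $\psi\in C^{d+1}$ whose translates and dilates $\psi_{\ell j}=2^{\ell/2}\psi(2^\ell\cdot-j)$ are orthonormal. For each $\ell\ge\ell_0$, select $2^{\ell-1}$ of them supported in $I$. Consider finite sums

$$u=\eta\sum_{\ell,j}\zeta_{\ell j}\,2^{-\ell(r+1/2)}\psi_{\ell j},\qquad \zeta_{\ell j}=\pm1 .$$

The part of level $\ell$ is $O(\eta2^{-\ell r})$, and its derivative of order $d+1$ is $O(\eta2^{\ell(d+1-r)})$. Given $J$, take the Taylor polynomials of the levels with $2^{-\ell}\ge|J|$ and discard the other levels. The resulting error is $O(\eta|J|^r)$. Hence all these sums lie in $U$ for a small fixed $\eta>0$.

Fix an integer $h\ge2$ with $\eta^2(h/2)^{2r+1}\ge e^2$, and put

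$$k=\Big\lfloor\sqrt{\log_2m/(4h)}\Big\rfloor,\qquad L=\big\lceil\log_2(2m)+k-(k-1)\log_2h\big\rceil .$$

For $i<k$, choose a level $\ell_i\in(\ell_0+(i-1)h,\ \ell_0+ih]$. Then set $\ell_k=L-\sum_{i<k}\ell_i$. For large $m$, this last level exceeds $\ell_0+(k-1)h$. Choosing one selected wavelet at each of the $k$ levels produces $h^{k-1}2^{L-k}\ge2m$ different sets $\alpha$.

Let $e_\alpha\in\Gamma$ be the normalized symmetric product of the wavelets in $\alpha$. These vectors are orthonormal. If the sum defining $u$ includes all levels from $\ell_0$ to $L$, then

$$(e_\alpha,\mathbf e(u))=\eta^k2^{-L(r+1/2)}\prod_{(\ell,j)\in\alpha}\zeta_{\ell j}.$$

Let $Q$ be the projection on the set of vectors in $\operatorname{span}\{e_\alpha\}$ that are orthogonal to every $\mathbf e(u_i)$. Its rank is at least $m$, and $\xi(u)\ge\|Q\mathbf e(u)\|$.

For independent random signs the products above are orthonormal. The mean of $\xi(u)^2$ is therefore at least $m\eta^{2k}2^{-L(2r+1)}$. Since $2^L\le4hm(2/h)^k$, this is at least $c\,m^{-2r}e^{2k}$. ∥

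## 4. Approximation by Few Probes

From here on $S$ is finite, and all probes are step functions. A vector in $\Gamma(J)$ has *cost* $N\ge1$ if it is a linear combination of $N$ exponential vectors of probes.

### 4.1. A Measure of Complexity

**Definition 4.1.** Let $0<p\le1$ and $X\subset\Gamma(J)$. Then $Z_p(X)$ is the infimum of the numbers $z$ with the following property. For each $\eta>0$ there are finitely many vectors $a_\nu$, of costs $N_\nu$, such that

$$\sum_\nu N_\nu^2\|a_\nu\|^p\le z,$$

and every $x\in X$ is within $\eta$ of some $\sum\theta_\nu a_\nu$ with all $|\theta_\nu|\le1$. ∥

**Lemma 4.1.**

(i) $Z_p$ is subadditive under sums of sets, and submultiplicative under tensor products over disjoint time sets. Allowing scalar factors of modulus at most $s$ multiplies it by at most $s^p$.

(ii) If $\sup_{x\in X}\operatorname{dist}(x,X_j)\to0$, then $Z_p(X)\le\liminf Z_p(X_j)$.

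(iii) If $X$ lies in the span of $N$ fixed exponential vectors of probes, and its members have norm at most $s$, then $Z_p(X)\le N^3s^p$.

(iv) If $x$ is a weak limit of vectors of cost $N$ and norm at most $s$, then $Z_1(\{x\})\le N^2s$. ∥

*Proof.* For (i), take unions, tensor products, or multiples of the families $a_\nu$. Costs multiply under tensor products, because probes can be concatenated. Part (ii) is immediate. For (iii), use an orthonormal basis of the span, multiplied by $s$. For (iv), Mazur's theorem approximates $x$ in norm by finite convex combinations of the given vectors. Take the terms of such a combination as the $a_\nu$. ∥

**Lemma 4.2.** Given finitely many vectors $a_\nu$ in a Hilbert space and an integer $k\ge0$, one can select at most $k$ of them so that every $\sum\theta_\nu a_\nu$ with $|\theta_\nu|\le1$ is within

$$\sqrt{2/(k+1)}\ \sum_\nu\|a_\nu\|$$

of their span. ∥

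*Proof.* We may assume that $a_\nu\neq0$, that $\sum\|a_\nu\|=1$, and that the $a_\nu$ span the space. Put $b_\nu=a_\nu/\|a_\nu\|^{1/2}$ and $\Sigma=\sum b_\nu b_\nu^*$, so that $\operatorname{tr}\Sigma=1$.

Let $W$ be the orthogonal complement of the vectors selected so far. Let $\Sigma_W$ be the compression of $\Sigma$ to $W$, with eigenvalues $\lambda_i$. After $j$ selections we maintain, with $t=j/2$,

$$t\|\Sigma_W\|<1,\qquad \sum_i\mu_i\le1,\qquad\text{where }\ \mu_i=\frac{\lambda_i}{1-t\lambda_i}. \tag{4.1}$$

This holds for $j=0$. If $\Sigma_W=0$ at some stage, we stop.

Otherwise put $t'=t+1/2$. Then $1-t'\lambda_i=(1-t\lambda_i)(1-\mu_i/2)>0$, and each $\mu_i$ is replaced by $\mu_i'=\mu_i/(1-\mu_i/2)$. Thus

$$\sum\mu_i'\le2,\qquad \sum(\mu_i'-\mu_i)=\tfrac12\sum\mu_i\mu_i'\le\tfrac12\sum\mu_i'^2 .$$

Let $R=(1-t'\Sigma_W)^{-1}$, and let $b\ne0$ be the projection of some $b_\nu$ on $W$. Selecting $a_\nu$ replaces $W$ by $W\cap b^\perp$, and replaces $R$ by $R-Rbb^*R/(b,Rb)$. So it lowers $\operatorname{tr}(\Sigma_WR)=\sum\mu_i'$ by

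$$(b,R\Sigma_WRb)/(b,Rb).$$

Summed over $\nu$, these numerators give $\sum\mu_i'^2$ and these denominators give $\sum\mu_i'\le2$. Some ratio is therefore at least $\frac12\sum\mu_i'^2$. Selecting that vector restores (4.1).

After $k$ steps, (4.1) gives $\|\Sigma_W\|\le2/(k+2)$. For a unit vector $\phi\in W$, the Cauchy–Schwarz inequality yields

$$\sum|(\phi,a_\nu)|\le\Big(\sum|(\phi,b_\nu)|^2\Big)^{1/2}\le\sqrt{2/(k+1)} .$$ ∥

**Lemma 4.3.** Let $Z_p(X)<z$ and $\tau=1/p-1/2$. For each $m\ge1$ there are $m$ probes whose exponential vectors span a space within $3z^{1/p}(m/8)^{-\tau}$ of every member of $X$. ∥

*Proof.* Take a family from Definition 4.1 with $\eta$ small. For $j\ge0$, consider the vectors with $2^j\le N_\nu<2^{j+1}$. They satisfy $\sum\|a_\nu\|^p\le z4^{-j}$.

Put $k_j=\lfloor m4^{-j}/8\rfloor$ and keep the $k_j$ largest vectors of this group. Each of the others has $\|a_\nu\|^p\le z4^{-j}/(k_j+1)$. The sum of their norms is thus at most $(z4^{-j})^{1/p}(k_j+1)^{1-1/p}$. Keep at most $k_j$ of these as well, chosen by Lemma 4.2.

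The number of probes used is at most $\sum_j2k_j2^{j+1}\le m$. The error is at most

$$\eta+\sqrt2\sum_j(z4^{-j})^{1/p}(k_j+1)^{-\tau}\le\eta+\sqrt2\,z^{1/p}(m/8)^{-\tau}\sum_j2^{-j}.$$

Since $2\sqrt2<3$, the lemma follows. ∥

### 4.2. From Short Intervals to the Whole Interval

Let $J'$ and $J''$ denote the halves of a dyadic interval $J$. For a family of vectors $A(u)$, we abbreviate $Z_p(\{A(u):u\in U\})$ to $Z_p(A)$.

**Lemma 4.4.** Let $\beta>1$, $1/\beta<p\le1$ and $\epsilon=p\beta-1$. Suppose that for all dyadic $J$ and all $u\in U$ we have vectors $A_J(u)\in\Gamma(J)$ such that, with $D_J=A_{J'}\otimes A_{J''}-A_J$,

$$\|\mathbf e_J(u)-A_J(u)\|\le C_0|J|^\beta, \tag{4.2}$$

$$Z_p(A_J)\le1+C_0|J|^{p/2}, \tag{4.3}$$

$$Z_p(D_J)\le C_0|J|^{p\beta}. \tag{4.4}$$

Then $Z_p(\mathbf e(U))\le\exp(C_1/\epsilon)$, where $C_1$ depends only on $C_0$ and $\beta$. ∥

*Proof.* Fix a depth $k$. For $|J|\ge2^{-k}$, let $X_J(u)$ be the tensor product of the vectors $A_{J_1}(u)$ over the dyadic $J_1\subset J$ of length $2^{-k}$. Since $\|\mathbf e_{J_1}(u)\|\ge1$, condition (4.2) gives

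$$\|X_I(u)-\mathbf e(u)\|\le\|\mathbf e(u)\|\big[(1+C_02^{-k\beta})^{2^k}-1\big].$$

This tends to zero uniformly on $U$. By Lemma 4.1(ii), it suffices to bound $Z_p(X_I)$ independently of $k$.

Put $R_J=X_J-A_J$. Then $R_J=0$ at depth $k$, and at smaller depths

$$R_J=D_J+R_{J'}\otimes A_{J''}+A_{J'}\otimes R_{J''}+R_{J'}\otimes R_{J''}.$$

Let $z_\ell$ be the maximum of $Z_p(R_J)$ over $|J|=2^{-\ell}$. Write $\alpha_\ell=1+C_02^{-\ell p/2}$ and $\delta_\ell=C_02^{-\ell(1+\epsilon)}$. Lemma 4.1(i) and Bernoulli's inequality give

$$1+z_\ell\le\delta_\ell+(1+\alpha_{\ell+1}z_{\ell+1})^2\le(1+\delta_\ell)(1+z_{\ell+1})^{2\alpha_{\ell+1}}.$$

Taking logarithms and iterating from $z_k=0$, we obtain

$$\log(1+z_0)\le\Big(\prod_{\ell\ge1}\alpha_\ell\Big)\sum_{\ell\ge0}2^\ell\delta_\ell=\Big(\prod_{\ell\ge1}\alpha_\ell\Big)\frac{C_0}{1-2^{-\epsilon}}.$$

The product is bounded in terms of $C_0$ and $\beta$, because $p>1/\beta$. Finally, $Z_p(X_I)\le\alpha_0+z_0$ and $\epsilon\le\beta-1$. ∥

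## 5. Upper Bounds

### 5.1. The Case of Three or More Levels

Let $q\ge3$, and put

$$\sigma=\min\{r,(q-1)/2\},\qquad \beta=\sigma+\tfrac12>1.$$

Probes that are constant on each short interval would not exploit smoothness beyond the first derivative. We use instead probes that depend on a few binary digits of time.

For a function $v$ on $[0,1]$, let $v^J$ be its transplant to $J$ by the increasing affine map. By a *measure* we mean an absolutely summable system of complex weights $\mu(v)$ on the probes. Write

$$\|\mu\|=\sum|\mu(v)|,\qquad \mathbf e_J[\mu]=\sum\mu(v)\,\mathbf e_J(v^J).$$

The $k$th *moment* of $\mu$ is $\sum\mu(v)v^{\otimes k}$. We say that $\mu$ *represents* $g$ if its $k$th moment is $g^{\otimes k}$ for $0\le k<q$. Since $\|v^J\|\le C|J|^{1/2}$, for $k\le q$ we have

$$\|\mathbf e_J[\mu]\|\le C|J|^{k/2}\|\mu\|\quad\text{if all moments of order less than }k\text{ vanish.} \tag{5.1}$$

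Let $T_b$ denote averaging over the dyadic intervals of length $2^{-b}$. Let $\mathcal P$ be the set of polynomials of degree at most $d$ that are bounded by $2M$ on $[0,1]$.

**Lemma 5.1.** There are sets of probes $\mathcal N_0\subset\mathcal N_1\subset\cdots$ with $|\mathcal N_b|\le C(b+1)^C$ and the following property. For each $\pi\in\mathcal P$ there are measures $\mu_b(\pi)$ on $\mathcal N_b$ representing $T_b\pi$, whose increments $\dot\mu_b=\mu_b-\mu_{b-1}$, with $\mu_{-1}=0$, satisfy

$$\|\dot\mu_b(\pi)\|\le C2^{-b/2},\qquad \|\dot\mu_b(\pi)-\dot\mu_b(\tilde\pi)\|\le C2^{-b/2}\|\pi-\tilde\pi\|_\infty. \tag{5.2}$$ ∥

*Proof.* Let $r_j$ be the Rademacher functions, and let $w_B=\prod_{j\in B}r_j$ be the Walsh functions. Since $t=\frac12-\sum_{j\ge1}2^{-j-1}r_j(t)$, a polynomial of degree at most $d$ has Walsh coefficients $\hat\pi(B)=0$ for $|B|>d$. Moreover

$$T_b\pi=\sum_{B\subset\{1,\dots,b\}}\hat\pi(B)w_B,\qquad |\hat\pi(B)|\le C2^{-\max B}\|\pi\|_\infty, \tag{5.3}$$

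where $\max\emptyset=0$. The inequality holds because, for $b=\max B\ge1$, the function $w_B$ is orthogonal to $T_{b-1}\pi$, and $|\pi-T_{b-1}\pi|\le2^{1-b}\|\pi'\|_\infty$.

Fix $0\le k<q$ and sets $B_1,\dots,B_k$. The functions $w_{B_1},\dots,w_{B_k}$ divide $[0,1]$ into at most $2^k$ sets $G_j$ on which they are all constant. Let $L_s$, $s\in S$, be the Lagrange basis polynomials for $S$. For $v=\sum z_j1_{G_j}$, let $Q(v)$ be the measure that gives the probe $\sum s_j1_{G_j}$ the weight $\prod_jL_{s_j}(z_j)$. For $i<q$, the tensor $v^{\otimes i}$ has degree less than $q$ in each $z_j$. Hence $Q(v)$ represents $v$.

Define

$$\lambda_{B_1\cdots B_k}=\frac1{k!}\,\partial_{x_1}\cdots\partial_{x_k}\,Q\Big(\sum_ix_iw_{B_i}\Big)\Big|_{x=0}.$$

Its $k$th moment is the symmetrization of $w_{B_1}\otimes\cdots\otimes w_{B_k}$, and its other moments of order less than $q$ vanish. Its norm and the size of its support are bounded in terms of $S$ alone.

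Now put

$$\mu_b(\pi)=\sum_{k<q}\ \sum_{B_1,\dots,B_k}\hat\pi(B_1)\cdots\hat\pi(B_k)\,\lambda_{B_1\cdots B_k},$$

where each $B_i$ ranges over the subsets of $\{1,\dots,b\}$ with at most $d$ elements. This measure represents $T_b\pi$. The sum has at most $q(b+1)^{d(q-1)}$ terms, and we let $\mathcal N_b$ be the union of the supports of the measures $\lambda$ occurring in it.

For $b\ge1$, each term of $\dot\mu_b$ has some $\max B_i=b$. By (5.3), its coefficient and the Lipschitz constant of that coefficient are at most $C2^{-b}$. Summing over the terms gives (5.2). ∥

For $u\in U$ and dyadic $J$, choose $\pi_J\in\mathcal P$ so that its transplant $\pi_J^J$ satisfies (1.1). Define

$$A_J(u)=\sum_{b\ge0}\mathbf e_J[\dot\mu_b(\pi_J)]. \tag{5.4}$$

**Lemma 5.2.** The vectors (5.4) satisfy (4.2)–(4.4), with one constant $C_0$ for all $1/\beta<p\le1$. ∥

*Proof.* The measure $\sum_b\dot\mu_b(\pi_J)$ has bounded norm and represents $\pi_J$. Thus $A_J(u)$ and $\mathbf e_J(\pi_J^J)$ agree in degrees less than $q$, and they differ by $O(|J|^{q/2})$. By (1.1), $\mathbf e_J(\pi_J^J)$ and $\mathbf e_J(u)$ differ by $O(|J|^{r+1/2})$. This proves (4.2).

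Fix $s_0\in S$, and subtract $\mathbf e_J(s_0)$ from the first term of (5.4). Every term of the resulting series comes from a measure of total mass zero. By (5.1) and (5.2), the $b$th term has norm at most $C2^{-b/2}|J|^{1/2}$. It lies in the span of $|\mathcal N_b|+1$ fixed exponential vectors. Lemma 4.1 gives

$$Z_p(A_J)\le\|\mathbf e_J(s_0)\|^p+C|J|^{p/2}\sum_b(b+1)^C2^{-bp/2}.$$

Since $\|\mathbf e_J(s_0)\|=1+O(|J|)$ and $p>1/\beta$, this proves (4.3).

For (4.4), let $\mu*\tilde\mu$ be the image of the product measure under concatenation, the two probes being placed on the two halves of $[0,1]$. Then

$$\mathbf e_J[\mu*\tilde\mu]=\mathbf e_{J'}[\mu]\otimes\mathbf e_{J''}[\tilde\mu].$$

If $\mu$ and $\tilde\mu$ represent $g$ and $\tilde g$, then $\mu*\tilde\mu$ represents the concatenation of $g$ and $\tilde g$, as one sees by expanding its tensor powers.

Let $\pi^-,\pi^+\in\mathcal P$ be the two halves of $\pi_J$, each rescaled to $[0,1]$. Put $\kappa_{-1}=\chi_{-1}=0$, and for $b\ge0$ put

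$$\kappa_b=\mu_b(\pi^-)*\mu_b(\pi^+)-\mu_{b+1}(\pi_J),$$

$$\chi_b=\mu_b(\pi_{J'})*\mu_b(\pi_{J''})-\mu_b(\pi^-)*\mu_b(\pi^+).$$

Then $D_J=\lim_b\mathbf e_J[\kappa_b+\chi_b]$, uniformly on $U$.

Both terms of $\kappa_b$ represent $T_{b+1}\pi_J$, so all moments of $\kappa_b$ of order less than $q$ vanish. Both terms of $\chi_b$ have mass one, so $\chi_b$ has mass zero. By (1.1), $\pi_{J'}-\pi^-$ and $\pi_{J''}-\pi^+$ are bounded by $2M|J|^r$. Hence (5.2) gives

$$\|\kappa_b-\kappa_{b-1}\|\le C2^{-b/2},\qquad \|\chi_b-\chi_{b-1}\|\le C2^{-b/2}|J|^r.$$

By (5.1), $D_J$ is a series whose $b$th term has norm at most

$$C2^{-b/2}\big(|J|^{q/2}+|J|^{r+1/2}\big)\le C2^{-b/2}|J|^\beta .$$

That term lies in the span of at most $|\mathcal N_b|^2+|\mathcal N_{b+1}|$ fixed exponential vectors. Another application of Lemma 4.1 proves (4.4). ∥

**Theorem 5.1.** If $q\ge3$ and $r>1/2$, then $\xi_m\le Cm^{-\sigma}e^{C\sqrt{\log m}}$ for $m\ge2$. ∥

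*Proof.* For $0<\epsilon\le\beta-1$, take $p=(1+\epsilon)/\beta$. Then $\tau=1/p-1/2$ lies between $\sigma-\beta\epsilon$ and $\sigma$. Lemmas 5.2, 4.4 and 4.3 give

$$\xi_m\le Cm^{-\sigma}\exp\big(C/\epsilon+\beta\epsilon\log m\big).$$

Choose $\epsilon=\min\{\beta-1,(\log m)^{-1/2}\}$. ∥

### 5.2. The Case of Two Levels

For $q=2$ the preceding construction has $\beta=1$, and Lemma 4.4 does not apply. Rapid switching supplies a third level, at a price that is bounded when $p=1$.

Let $S=\{s_0,s_1\}$ and $h=(s_1-s_0)/2$. For $a=0,1,2$ define the differences

$$\Delta_J^a=\sum_{j=0}^a(-1)^{a-j}\binom aj\mathbf e_J(s_0+jh).$$

**Lemma 5.3.** We have $Z_1(\{\Delta_J^0\})\le1+C|J|$, and $Z_1(\{\Delta_J^a\})\le C|J|^{a/2}$ for $a=1,2$. ∥

*Proof.* The first assertion is clear. Divide $J$ into $2k$ equal intervals, and let $G_1$ and $G_2$ be the unions of the odd and the even ones. As $k\to\infty$, each $1_{G_i}$ tends weakly to $\frac12 1_J$.

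Put $g_i=\mathbf e_{G_i}(s_1)-\mathbf e_{G_i}(s_0)$, so that $\|g_i\|\le C|J|^{1/2}$. Expanding the products shows that, weakly,

$$g_1\otimes\mathbf e_{G_2}(s_0)\to\Delta_J^1,\qquad g_1\otimes g_2\to\Delta_J^2 .$$

The vectors on the left have costs 2 and 4. Apply Lemma 4.1(iv). ∥

**Theorem 5.2.** If $q=2$ and $r>1/2$, then $\xi_m\le Cm^{-1/2}$. ∥

*Proof.* Fix $r'$ with $1/2<r'<\min\{r,1\}$, and put $\beta=r'+1/2$.

Every $u\in U$ has oscillation at most $C|J|^{r'}$ on each dyadic $J$. Indeed, the polynomials (1.1) for a dyadic interval $J_1$ and for one of its halves differ on that half by $O(|J_1|^r)$. Their derivatives therefore differ there by $O(|J_1|^{r-1})$. Summing over the ancestors of $J$ bounds the derivative of the polynomial for $J$ by $C|J|^{r'-1}$, and the claim follows.

Write the value of $u$ at the midpoint of $J$ as $s_0+x_Jh$. The numbers $x_J$ are uniformly bounded. Define

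$$A_J(u)=\sum_{a=0}^2\binom{x_J}{a}\Delta_J^a .$$

By Newton's interpolation formula, $A_J(u)$ agrees with $\mathbf e_J(s_0+x_Jh)$ in degrees at most two. Thus

$$\|A_J(u)-\mathbf e_J(u)\|\le C\big(|J|^{3/2}+|J|^{r'+1/2}\big),$$

which is (4.2). Lemma 5.3 gives (4.3) with $p=1$.

For (4.4), let the monomial $X^aY^b$, with $a,b\le2$, stand for $\Delta_{J'}^a\otimes\Delta_{J''}^b$. Then $(1+X)^j(1+Y)^j$ stands for $\mathbf e_J(s_0+jh)$, and so $(X+Y+XY)^a$ stands for $\Delta_J^a$. With $x=x_J$, the polynomials

$$\sum_{a,b\le2}\binom xa\binom xbX^aY^b\qquad\text{and}\qquad\sum_{a\le2}\binom xa(X+Y+XY)^a$$

both agree with the power series $(1+X)^x(1+Y)^x$ through total degree two. Their difference is a bounded combination of monomials with $a+b\ge3$. By Lemmas 5.3 and 4.1(i), it contributes at most $C|J|^{3/2}$ to $Z_1(D_J)$.

To obtain $D_J$, we must still replace the two occurrences of $x$ in the first polynomial by $x_{J'}$ and $x_{J''}$. This leaves the constant term unchanged and alters the other coefficients by $O(|J|^{r'})$. It contributes at most $C|J|^{r'+1/2}$, so (4.4) holds.

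Lemma 4.4, with $p=1$ and $\epsilon=r'-1/2$, shows that $Z_1(\mathbf e(U))$ is finite. Lemma 4.3 completes the proof. ∥

### 5.3. Solution of Problem 1

**Theorem 5.3.** Let $r>1/2$ and $m\ge2$. Then (1.3)–(1.5) hold for the class $\mathcal C$, and, when $n=0$, for its causal part. The lower bounds hold for adaptively chosen measurable probes. The upper bounds are achieved by minimum norm interpolation with step function probes that are fixed in advance. ∥

*Proof.* Use Lemma 2.1. The lower bounds in (1.3) and (1.4) follow from Theorem 3.1, applied to a constant input in $U$ whose value is not in $S$. The lower bound in (1.5) is Theorem 3.2. The upper bounds are Theorems 5.1 and 5.2. If $S$ is infinite, first replace it by a subset of $\lceil2r+1\rceil$ elements. ∥

**Remark.** Take $S=\{0,1\}$, and let $u$ be Hölder continuous of order greater than $1/2$ and not identically $0$ or $1$. By Theorems 3.1 and 5.2, the error of best approximation of $\mathbf e(u)$ by combinations of $m$ exponential vectors of indicator functions has exact order $m^{-1/2}$. This is the quantitative form of the theorem of [4]. ∥

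## 6. Example

Let $S=\{-1,1\}$, and suppose that we want only the response to the zero input. For any $m$ probes, let $\varphi_1,\dots,\varphi_N$ be a real orthonormal basis of their span. The functional

$$f(v)=1-\sum_j(\varphi_j,v)^2$$

vanishes on the probes, equals one at zero, and has $\|f\|^2=1+2N$. Hence $\xi(0)^2\ge1/(2m+1)$.

Now let $m=2k$, and use the probes $\pm r_1,\dots,\pm r_k$. The vectors

$$\tfrac12\big(\mathbf e(r_j)+\mathbf e(-r_j)\big)-\mathbf e(0)$$

are orthogonal to one another and to $\mathbf e(0)$, and each has squared norm $a=\cosh1-1$. Minimizing $|1-\sum c_j|^2+a\sum|c_j|^2$ gives $\xi(0)^2\le a/(k+a)$. For even $m$, therefore,

$$\frac1{2m+1}\le\inf_{u_1,\dots,u_m}\xi(0)^2<\frac{1.09}{m}.$$

In this example, square waves come within a factor $1.7$ of the least possible error.

## 7. Conclusion

We have determined the exponent of the minimax error for noiseless identification in a Fock space with quantized probing inputs, for test inputs of smoothness $r>1/2$. Each additional level raises the exponent by one half, until it reaches the value $r$ that unrestricted probing allows.

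We have not decided whether the subpolynomial factor in (1.4) is needed, and we have not bounded the number of switches in our probes. Randomized designs, noisy outputs and the range $r\le1/2$ are not treated.
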